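# Eliminating The Baseline Hazards From The Dual Cox Model: Generic Impossibility And Finite-Sample Inference

Claude

*Autonomous unpublished manuscript*

## Abstract

A cancer treatment may help the patients who respond to it and harm the others, yet response is seen only in the experimental arm of a trial. The Dual Cox model of Chen, Hu and Zhou describes this situation by a mixture of two Cox models with separate baseline hazards. In a single Cox model the partial likelihood removes the baseline hazard exactly. We ask whether any method can do so for a mixture.

For every fixed design, any number $K\ge2$ of subgroups and almost all regression coefficients, the answer is no. A bounded statistic whose mean is free of the baseline hazards has a mean that is also free of the subgroup treatment effects. Hence every exact test of these effects has power equal to its level. Nor can they be estimated uniformly consistently from many strata of fixed size with their own baselines.

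For two subgroups with a given response rate, treatment as the only covariate and administrative censoring, we find all the exceptions. An informative exact test exists for some sample size if and only if one of the two control-to-treatment hazard ratios is an integer or both are rational.

Valid inference is nevertheless possible. For bounded covariates and a known compact parameter set, we construct confidence intervals with at least nominal coverage at every sample size, for all baselines and all conditionally independent censoring, without assuming identifiability. In an identified randomized trial with nonsingular information and mild regularity, they are also asymptotically efficient, with no smoothness assumption on the hazards.

## 1 Introduction

### 1.1 Medical Research Background

Targeted drugs and immunotherapies often act on only part of a patient population. The overall hazard ratio then combines effects that may have opposite signs, and the question of clinical interest is how the treatment affects the patients who would respond and those who would not. These groups are principal strata in the sense of Frangakis and Rubin (2002) [2]. Membership is observed under the experimental treatment and hidden under the control.

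Chen, Hu and Zhou (2023) [1] proposed the Dual Cox model for this design. In the PRIME trial they reported hazard ratios of 0.10 for responders and 3.52 for non-responders. They cautioned that findings about estimated subgroups may be false positives, and named the control of such errors as a main open direction.

### 1.2 Statistical Analysis Technique

Rosen and Tanner (1999) [3] combined Cox regression with mixtures of experts. Eng and Hanlon (2014) [4] and You et al. (2018) [5] fitted mixtures with subgroup-specific baselines by the EM algorithm, and [1] extended their approach to partly labeled data. Wong, Zeng and Lin (2022) [6] obtained asymptotic efficiency in related latent-class models by combining nonparametric likelihood with a sieve.

All of these methods estimate the baselines together with the effects. Nagpal et al. (2021) [7] point out why: in a mixture, the usual partial likelihood still contains the baseline hazards. This leaves open whether some other function of the data could eliminate them. To our knowledge that question has not been answered, and no finite-sample confidence statement is available for the Dual Cox model.

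We address both problems.

* For fixed covariates and almost all coefficients, no bounded statistic eliminates the baselines and retains information on the treatment effects (Theorem 1). The result also covers the unlabeled mixtures of [4, 5].
* In the basic trial with two subgroups and no other covariates, the exceptional hazard ratios are determined exactly (Theorem 2).
* For almost all coefficients, any number of strata of fixed size fails to separate nearby treatment effects (Theorem 3).
* With bounded covariates and a compact parameter set, there are conservative finite-sample intervals. They are efficient in identified, regular trials (Theorems 4 and 5).

### 1.3 Paper Structure And Section Arrangement

In Section 2, the background and tools are reviewed, and the model and the confidence procedure are defined.

In Section 3, the regularity conditions are listed and the five theorems are proved.

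In Section 4, the conclusions and limitations are given.

## 2 Baseline-Free Inference For The Dual Cox Model

### 2.1 Literature Review

#### 2.1.1 Partial Likelihood

Given the covariates, the score of the partial likelihood of Cox (1975) [8] is bounded and has mean zero for every baseline hazard. Its mean changes when the regression coefficient changes. It therefore yields exact tests, and Holt and Prentice (1974) [9] showed how to estimate the coefficient even when every pair of patients has its own baseline. Theorems 1 and 3 show that mixing destroys both properties.

#### 2.1.2 Exact Elimination Of Nuisance Parameters

Linnik (1968) [10] studied the existence of tests whose rejection probability is constant in a nuisance parameter. Chamberlain (2010) [11] showed that the logistic model is special among binary panel models with fixed effects. Bonhomme (2012) [12] gave a general method for finding nuisance-free moment conditions, and Dhaene and Weidner (2023) [13] studied approximate ones. The convexity step in our Theorem 3 is familiar from that literature. The new difficulty is that event times are continuous and the nuisance parameter is a curve.

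#### 2.1.3 Iterated Integrals

For a piecewise $C^1$ path $s$ in a Euclidean space, the signature of K.-T. Chen (1957) [14], truncated at order $n$, is
$$\operatorname{Sig}(s)=1+\sum_{m=1}^n\int_{v_1<\dots<v_m}ds(v_1)\otimes\dots\otimes ds(v_m).$$
It lies in the group of truncated tensors with constant term 1. This is a simply connected nilpotent Lie group with polynomial product and inverse. Concatenating paths multiplies their signatures, reversing a path inverts its signature, and $d\operatorname{Sig}=\operatorname{Sig}\otimes ds$.

We use three standard facts.

**(F1)** An arcwise connected subgroup $G$ of a Lie group is a connected Lie subgroup [15]. If the ambient group is simply connected and nilpotent, then $G=\exp\mathfrak g$ is closed and $G/[G,G]$ is the vector space $\mathfrak g/[\mathfrak g,\mathfrak g]$ [16].

**(F2)** A subgroup of a nilpotent group $G$ that maps onto $G/[G,G]$ equals $G$.

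**(F3)** Fix $L$, $M$, $L$ subset sizes and a number of colors. For large $R$, every coloring of the $L$-tuples of subsets of $\{1,\dots,R\}$ of these sizes is constant on the tuples drawn from some $L$ sets of size $M$. This is the product Ramsey theorem [17].

Lemma 2 below is a holonomy computation in the spirit of Ambrose and Singer (1953) [18]. The reduction to orderings in Lemma 4 follows an idea of Moran, Snir and Manber (1985) [19].

### 2.2 The Model And A Confidence Procedure

#### 2.2.1 Motivation

The experimental arm gives product-limit estimates of the subgroup survival functions, and these are unbiased until a risk set runs out. The control arm can be compared with their mixture through the score of Peto and Peto (1972) [20]. That score is linear in the survival function and has mean zero under independent censoring. We compute it in independent blocks and charge the worst case for every block whose risk sets become too small.

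The calibration borrows three ideas: valid and efficient intervals for a bounded mean [21], a preliminary confidence set [22], and a growing list of moment conditions [23].

#### 2.2.2 The Procedure

**• Assumptions and Notations**

There are $n$ independent patients. Patient $i$ has covariates $x_i\in[0,1]^p$, whose first coordinate $A_i\in\{0,1\}$ indicates the experimental arm. The subgroup $Z_i\in\{1,\dots,K\}$ satisfies $P(Z_i=k\mid x_i)=\pi_k>0$, and $z_{ik}=1\{Z_i=k\}$. In subgroup $k$ the failure time $T_i$ has hazard
$$h_k(t)\exp(\beta_k^{\mathrm T}x_i),\qquad 0\le t\le1,$$
where $h_k\ge0$ is integrable. Put $H_k(t)=\int_0^th_k$ and $H=(H_1,\dots,H_K)$.

The censoring time $C_i\le1$ is independent of $(T_i,Z_i)$ given $x_i$. The observation $O_i$ consists of $x_i$, $t_i=T_i\wedge C_i$, $\delta_i=1\{T_i\le C_i\}$, and also $Z_i$ when $A_i=1$.

Write $\theta=(\pi_1,\dots,\pi_{K-1},\beta_1,\dots,\beta_K)$. The *treatment effects* are $\beta_{11},\dots,\beta_{K1}$. The Dual Cox model is the case $K=2$, and the unlabeled mixture is the design with no treated patients.

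**• Estimating Functions**

Let $\Theta$ be a compact parameter set. Choose an integer $\kappa$ at least twice the largest ratio $e^{\beta_k^{\mathrm T}(x-x')}$ over $\Theta$ and $[0,1]^p$. A block of $N$ patients is *regular* if every subgroup has at least $\kappa$ treated patients with $t_i=1$. Within a regular block define
$$R_k(t)=\sum_iA_iz_{ik}1\{t_i\ge t\}e^{\beta_k^{\mathrm T}x_i},\qquad
\hat S(t\mid x)=\sum_k\pi_k\prod_{i:\,A_iz_{ik}\delta_i=1,\ t_i\le t}\Big(1-\frac{e^{\beta_k^{\mathrm T}x}}{R_k(t_i)}\Big).$$

We form a list $U_1(\theta),U_2(\theta),\dots$. It begins with the label scores $\sum_iA_i(z_{ik}-\pi_k)$, $k<K$. Next come the ordinary Cox scores for $\beta_{k2},\dots,\beta_{kp}$, computed from the treated patients of each subgroup $k$. The remaining terms are
$$\sum_i(1-A_i)1\{x_i\in Q\}\Big[(1+\delta_i1\{t_i\le\tau\})\hat S(t_i\wedge\tau\mid x_i)-1\Big],\tag{1}$$
where $(\tau,Q)$ runs through the rational times in $[0,1]$ and the rational rectangles. In an irregular block set every $U_l=0$. Always $|U_l|\le N$.

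**• Confidence Set**

Suppose there are $m$ blocks, of which $I$ are irregular. Let $\mathbf U_j=(U_{j1},\dots,U_{jd})$ contain the first $d$ functions of block $j$. Fix $\alpha\in(0,1)$, $0<\varepsilon\le\alpha/4$ and $c\in\mathbb R^d$. Put $B=N\|c\|_1$, and let $\zeta$ be the upper $(\alpha-3\varepsilon)/2$ standard normal quantile. The set $\mathcal C$ consists of the $\theta\in\Theta$ satisfying
$$\max_{l\le d}\Big|\sum_jU_{jl}(\theta)\Big|\le N\Big(I+\sqrt{2m\log(2d/\varepsilon)}\Big),\tag{2}$$
$$\Big|\sum_jc^{\mathrm T}\mathbf U_j(\theta)\Big|\le\zeta\Big(\sum_j(c^{\mathrm T}\mathbf U_j(\theta))^2+B^2I\Big)^{1/2}+B\big(I+\zeta\varepsilon^{-1/2}+2\varepsilon^{-3/2}\big).\tag{3}$$

**• Algorithm 1: Interval For A Coordinate $e^{\mathrm T}\theta$**

1. Set $N=\lceil n^{1/10}\rceil$, $d=4+\lceil\log n\rceil$ and $\varepsilon=\alpha/d$. Reserve the first $\lfloor n/d\rfloor$ patients as a pilot sample. Cut the pilot into $m_0$ blocks and the rest into $m$ main blocks, discarding remainders.
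2. Choose $\tilde\theta$ satisfying (2) on the pilot blocks. Compute there
$$\hat\Omega=\frac1{m_0N}\sum_j\mathbf U_j(\tilde\theta)\mathbf U_j(\tilde\theta)^{\mathrm T},\qquad \hat D=-\frac1{m_0N}\sum_j\partial_\theta\mathbf U_j(\tilde\theta).$$
3. Put $\hat W=(\hat\Omega+d^{-1}\mathrm{Id})^{-1}$ and $c=\hat W\hat D(\hat D^{\mathrm T}\hat W\hat D)^{-1}e$. If any of these quantities is undefined, put $c=0$.
4. Form $\mathcal C$ from the main blocks. Output the smallest closed interval containing $e^{\mathrm T}\mathcal C$.

## 3 Theoretical Properties

### 3.1 Regularity Conditions

**A.** $K\ge2$, and the covariates and censoring distributions are fixed. Denote the distinct covariate vectors of the controls by $x^{(1)},\dots,x^{(J)}$. Put $a_{kj}=e^{\beta_k^{\mathrm T}x^{(j)}}$, and put $r_{ki}=e^{\beta_k^{\mathrm T}x_i}$ for treated $i$.

**B.** For each $k$, no nontrivial rational combination of $a_{k1},\dots,a_{kJ}$ lies in the rational span of the $r_{ki}$. If $K=2$, the ratios $a_{1j}/a_{2j}$ are distinct.

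**C.** The true value $\theta_0$ lies in a known compact convex set $\Theta$.

**D.** The observations are identically distributed and $\theta_0$ is interior to $\Theta$. Treatment is independent of the other covariates, and $x$ has a nonsingular covariance matrix. Each $H_k(1)$ is positive, and $P(C=1\mid x)$ is bounded away from zero.

**E.** No other $\theta\in\Theta$, with any baselines, gives the same law of $O_i$. The efficient information $\tilde I=E\tilde\ell\tilde\ell^{\mathrm T}$ is nonsingular. Here $\tilde\ell$ is the score for $\theta$ minus its projection on the baseline scores [24].

Conditions A and B concern the impossibility results. Condition B holds for Lebesgue-almost all coefficients. Indeed, the functions $\beta\mapsto e^{\beta^{\mathrm T}x}$ for distinct $x$ are analytic and linearly independent, so each of the countably many forbidden relations holds on a null set. Condition C suffices for coverage. Conditions D and E are used only for efficiency.

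### 3.2 Impossibility Of Exact Elimination

Assume A. Averaging a bounded statistic over the censoring times gives a bounded statistic of the data with $C_i=1$. We may therefore take $C_i=1$ throughout this subsection.

The *enlarged model* keeps the law of the treated patients, with arbitrary baselines. It gives the controls at each $x^{(j)}$ an arbitrary absolutely continuous survival function $y_j$. A law in this model is a path $t\mapsto(H(t),y(t))$ in $\mathbb R^{K+J}$ starting from $o=(0,\dots,0,1,\dots,1)$. The mixture model requires the path to stay on the surface
$$\Sigma=\Big\{(H,y):\ y_j=\sum_ku_{kj}\text{ for all }j\Big\},\qquad u_{kj}=\pi_ke^{-a_{kj}H_k},\quad H\in\mathbb R^K.$$

Let $s$ be the map on $\mathbb R^{K+J}$ with coordinates $e^{-r_{ki}H_k}$ and $y_j$. Let $\mathcal P$ be the ring of polynomials in these coordinates. The signature of a path will mean that of its image under $s$. A *staircase* is a path on $\Sigma$ with finitely many steps, each changing a single $H_k$ in either direction.

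**Lemma 1.** *Assume A and B. Then (i) no nonzero element of $\mathcal P$ vanishes on $\Sigma$, and (ii) no nonzero closed 2-form with coefficients in $\mathcal P$ restricts to zero on $\Sigma$.*

*Proof.* By B, the $u_{kj}$ are algebraically independent over the ring generated by the $e^{-r_{ki}H_k}$. The same is true after replacing the $u_{kj}$ of any one subgroup by the $y_j$. This proves (i).

Put $D_k=-\partial/\partial H_k$ and $\partial_j=\partial/\partial y_j$. The fields $V_k=D_k+\sum_ja_{kj}u_{kj}\partial_j$ are tangent to $\Sigma$. Let $\omega$ be a closed form with coefficients in $\mathcal P$ and $\omega(V_k,V_l)=0$ on $\Sigma$ for all $k,l$.

If $K\ge3$, the families $u_{k\cdot}$, $u_{l\cdot}$ and $y$ are jointly independent. Comparing coefficients in $u_{k\cdot}$ and $u_{l\cdot}$ gives $\omega=0$.

Let $K=2$. Write $a_j=a_{1j}$, $b_j=a_{2j}$, $u_j=u_{1j}$ and $\omega_{ij}=\omega(\partial_i,\partial_j)$. On $\Sigma$,
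$$\omega(D_1,D_2)+\sum_jb_j(y_j-u_j)\,\omega(D_1,\partial_j)+\sum_ja_ju_j\,\omega(\partial_j,D_2)+\sum_{i\ne j}a_ib_ju_i(y_j-u_j)\,\omega_{ij}=0.\tag{4}$$
The coefficient of $u_iu_j$ is $-(a_ib_j-a_jb_i)\omega_{ij}$, so $\omega_{ij}=0$. The other coefficients then give $f_j\in\mathcal P$ with
$$\omega(D_1,\partial_j)=a_jf_j,\qquad\omega(\partial_j,D_2)=b_jf_j,\qquad\omega(D_1,D_2)=-\sum_ja_jb_jy_jf_j.$$

For $i\ne j$, the equations $d\omega(D_k,\partial_i,\partial_j)=0$ read $a_j\partial_if_j=a_i\partial_jf_i$ and $b_j\partial_if_j=b_i\partial_jf_i$. Hence $\partial_if_j=0$. The equation $d\omega(D_1,\partial_j,D_2)=0$ now becomes
$$\big[b_jD_1+a_jD_2+a_jb_j(1+y_j\partial_j)\big]f_j=0.$$
The ring $\mathcal P$ has a basis of functions $e^{-\rho_1H_1-\rho_2H_2}y^\nu$ with $\rho_1,\rho_2\ge0$. The operator in brackets multiplies each of them by a positive number. Thus $f_j=0$ and $\omega=0$. ∎

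Let $G$ be the group of signatures of piecewise $C^1$ loops at $o$ in $\mathbb R^{K+J}$. Let $G_\Sigma$ be the subgroup given by staircase loops.

For a point $q$, let $\sigma(q)$ be the signature of the path from $o$ to $q$ that changes $H_1,\dots,H_K$ in turn and then changes $y$ linearly. Its entries belong to $\mathcal P$, because
$$\int_0^He^{-\rho v}\,de^{-rv}=\frac r{r+\rho}\big(e^{-(r+\rho)H}-1\big)\qquad(r>0,\ \rho\ge0).$$

**Lemma 2.** *Under the conclusions of Lemma 1, $G_\Sigma=G$.*

*Proof.* Loops can be contracted, so $G$ is arcwise connected and (F1) applies. Let $\chi$ be the projection of $G$ onto $V=\mathfrak g/[\mathfrak g,\mathfrak g]$.

For a path $\gamma$ from $o$, the element $g(t)=\operatorname{Sig}(\gamma|_{[0,t]})\,\sigma(\gamma(t))^{-1}$ lies in $G$. It satisfies
$$g^{-1}dg=\sigma\,ds\,\sigma^{-1}-d\sigma\,\sigma^{-1}.$$
The right side is therefore a $\mathfrak g$-valued 1-form with coefficients in $\mathcal P$. Let $\vartheta$ be its projection to $V$. For every loop $\gamma$ we have $\chi(\operatorname{Sig}\gamma)=\oint_\gamma\vartheta$.

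We claim that the values of $d\vartheta(V_k,V_l)$ on $\Sigma$ span $V$. Otherwise some linear functional $\lambda\ne0$ annihilates them. Lemma 1(ii) gives $d(\lambda\vartheta)=0$ on $\mathbb R^{K+J}$. Then $\lambda\circ\chi=0$ on $G$, although $\chi$ is onto.

By Stokes' theorem, $\chi(G_\Sigma)$ contains the integral of $d\vartheta$ over every coordinate rectangle of $\Sigma$. Choose points and coordinate planes at which the values of $d\vartheta$ form a basis of $V$. At each point take a rectangle with one short fixed side and one variable side. The sum of the integrals has an invertible derivative in the variable sides at zero. So the subgroup $\chi(G_\Sigma)$ has an interior point and equals $V$. Now apply (F2). ∎

A *time change* is an absolutely continuous nondecreasing map of $[0,1]$ onto itself. Fix reference baselines $H^\circ$ and $\eta>0$. Let $\mathcal H$ be the set of baselines with $\sup_t|H(t)-H^\circ(g(t))|<\eta$ for some time change $g$. This set is stable under time changes.

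Divide $(0,1]$ into $L$ intervals, called cells. The *pattern* of a sample records the observed labels, the patients who fail in each cell, and the order in which they fail.

**Lemma 3.** *Assume the conclusions of Lemma 1. If a function of the pattern has mean zero at $\theta$ for all $H\in\mathcal H$, then it has mean zero for every piecewise $C^1$ path of the enlarged model.*

*Proof.* Let $q_l$ be the position of the path at the end of cell $l$, with $q_0=o$. The signature of the $l$-th segment is $\sigma(q_{l-1})^{-1}g_l\,\sigma(q_l)$ for some $g_l\in G$.

Up to sign, the probability of a pattern is a product of label probabilities, one signature entry from each cell, and coordinates of $s(q_L)$ for the survivors. The mean is therefore a function $F(g_1,\dots,g_L,q_1,\dots,q_L)$ that belongs to $\mathcal P$ in each $q_l$. This expression makes sense for non-monotone paths too.

Consider staircases that cycle through the directions $1,\dots,K$ a fixed number of times in each cell. Along them, $F$ is analytic in the step lengths. When the number of cycles is large, $F$ vanishes on an open set of positive lengths, namely those that follow $H^\circ$ closely. Hence it vanishes for all real lengths. Allowing zero steps, it vanishes on every staircase.

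Given any $q_1,\dots,q_L\in\Sigma$, the $l$-th segment may return to $o$, run through any staircase loop, and continue to $q_l$. By Lemma 2 this realizes every $(g_1,\dots,g_L)\in G^L$. Thus $F=0$ on $G^L\times\Sigma^L$. Applying Lemma 1(i) to one $q_l$ at a time gives $F\equiv0$. ∎

**Lemma 4.** *Let $\varphi$ be a bounded statistic. For almost every choice of points $v_1,\dots,v_L$, one in each cell, there are a sequence of time changes $g_M$ and a function $\bar\varphi$ of the pattern, with $|\bar\varphi|\le\sup|\varphi|$, such that:*

1. *$E_{\theta,H\circ g_M}\varphi\to E_{\theta,H}\bar\varphi$ for all $\theta$ and $H$;*
2. *on patterns with at most one failure per cell, $\bar\varphi$ equals $\varphi$ with the failure in cell $l$ placed at $v_l$.*

*Proof.* Fix $M$, and cut each interval $(v_l,v_l+\rho)$ into $R$ equal parts. For each pattern and each compatible placement of its failures in distinct parts, average $\varphi$ over the resulting box.

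Apply (F3) successively to the finitely many patterns. For an $R$ that does not depend on $\rho$, we can select $M$ parts in each cell on which the averages for any one pattern differ by at most $1/M$. Denote one of these averages by $\varphi_M$.

For almost every $v$, Lebesgue's differentiation theorem lets us take $\rho$ so small that $\varphi_M$ satisfies statement 2 within $1/M$. Pass to a subsequence with $\varphi_M\to\bar\varphi$.

Let $g_M$ map the selected parts of each cell, linearly and in order, onto the $M$ equal pieces of that cell, and let it be constant elsewhere. This preserves the law of the pattern. Under $H$, the probability that two failures share a piece tends to zero. Each failure density also differs from its piecewise average by $o(1)$ in $L^1$. Hence $E_{\theta,H\circ g_M}\varphi-E_{\theta,H}\varphi_M\to0$. ∎

**Theorem 1 (No Exact Elimination).** *Assume A and B at $\theta$. Let $\varphi$ be a bounded statistic, possibly depending on $\theta$, whose mean at $\theta$ is the same for all baselines. Then $\varphi$ has this mean throughout the enlarged model. In particular:*

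1. *its mean is unchanged when the treatment effects are replaced by any other values;*
2. *if no patient is labeled, its mean is the same for all values of the parameter and all baselines.*

*Proof.* Subtract the common mean. By Lemma 4, $\bar\varphi$ has mean zero at $\theta$ for all baselines. Let $P$ be a law of the enlarged model with a $C^1$ path. By Lemma 3, $E_P\bar\varphi=0$. So for almost every $v$,
$$\Big|\sum_wP(w)\,\varphi(w,v)\Big|\le\sup|\varphi|\cdot P(\text{two failures share a cell}),$$
where $w$ ranges over the patterns with at most one failure per cell.

Average over $v$ and let the cell lengths tend to zero. The averaged sum tends to $E_P\varphi$, and the bound tends to zero. Thus $E_P\varphi=0$. Such laws are dense in total variation in the enlarged model, which proves the main claim and statement 2.

For statement 1, a change in $\beta_{k1}$ can be offset in the treated arm by rescaling $H_k$. Only the laws of the controls then change. ∎

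Take $\varphi$ to be a test with rejection probability $\alpha$ for all baselines. Its power against all other treatment effects is then $\alpha$. Take $\varphi$ to be the score of a baseline-free partial, conditional or marginal likelihood. If that score is bounded, it also has mean zero at every wrong value of the treatment effects.

**Theorem 2 (The Exceptional Hazard Ratios).** *Let $K=2$, $p=1$ and $C_i=1$. Fix $\pi_1$ and $\alpha$ in $(0,1)$, and put $a=e^{-\beta_{11}}$, $b=e^{-\beta_{21}}$. The following are equivalent.*

1. *For some arm sizes, a randomized test rejects with probability exactly $\alpha$ at $(a,b)$ for all baselines, and with larger probability at some other pair of hazard ratios and some baselines.*
2. *One of $a,b$ is an integer, or both are rational.*

*Proof.* Write $s_1,s_2$ for the survival functions of the treated subgroups. Then $\mathcal P=\mathbb R[s_1,s_2,y]$, and $\Sigma$ is given by $y=\pi_1s_1^a+\pi_2s_2^b$.

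Suppose statement 2 fails. By symmetry, assume that $a$ is irrational and $b$ is not an integer. Let $f_0+f_1s_2^b=0$ on $\Sigma$, with $f_0,f_1\in\mathcal P$. For fixed $s_2$, the functions $s_1$ and $y$ are algebraically independent, so the identity holds coefficient by coefficient in $(s_1,y)$. Since $s_2^b$ is not a rational function, $f_0=f_1=0$.

Here $J=1$, and (4) is affine in $u_1=y-\pi_2s_2^b$. The independence just proved is thus all that the proof of Lemma 1 uses. Consequently the conclusion of Theorem 1 holds, and statement 1 fails.

For the converse, note that a monomial in $s_1(1),s_2(1),y(1)$ is the probability that several specified patients all survive. Similarly, the integral of a monomial against $-ds_1$, $-ds_2$ or $-dy$ is the probability that one patient fails while specified others are alive. Weighting treated patients by $z_{ik}/\pi_k$, each such quantity is the mean of a bounded statistic.

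If $b$ is an integer, put $u=y-\pi_2s_2^b$ and
$$\Psi=\int_0^1(s_1\,du-a\,u\,ds_1).$$
At $(a',b)$ we have $\Psi=(a'-a)\int_0^1u\,ds_1$. This vanishes at $a'=a$, and is otherwise nonzero when $H_1(1)>0$. The case of integer $a$ is symmetric.

If $a$ and $b$ are rational, a nonzero polynomial vanishes on $\Sigma$. Let $\Psi$ be its value at time 1. It is nonzero at some alternative, since the surfaces for different $(a',b')$ cover an open set.

In each case take a bounded unbiased estimate $\hat\Psi$. The test $\alpha+\epsilon\hat\Psi$, with $\epsilon$ small and of suitable sign, satisfies statement 1. ∎

For example, the treatment-to-control hazard ratios $(1/2,\sqrt2)$ admit an informative exact test, while $(2,\sqrt2)$ do not.

**Theorem 3 (Strata Of Fixed Size).** *Consider $m$ independent strata, each with the same design satisfying A and B at $\theta$, and each with its own baselines in $\mathcal H$. There is $\eta'>0$, not depending on $m$, with the following property. If $\theta'$ differs from $\theta$ only in the treatment effects and $|\theta'-\theta|\le\eta'$, then every test $\varphi$ satisfies*
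$$\sup_{\mathcal H^m}E_\theta\varphi+\sup_{\mathcal H^m}E_{\theta'}(1-\varphi)\ge1.$$
*Hence no estimator of the treatment effects is consistent uniformly over the baselines as $m\to\infty$.*

*Proof.* Use one cell. Let $\mathcal A$ be the affine hull of the pattern laws of one stratum at $\theta$, over piecewise $C^1$ baselines in $\mathcal H$. The proof of Lemma 3 uses only such baselines. So $\mathcal A$ also contains the pattern laws at $\theta'$ with piecewise $C^1$ baselines.

Choose finitely many baselines whose laws form an affine basis of $\mathcal A$. Move $\theta$ to $\theta'$ with the treated hazards held fixed. The chosen laws move continuously within $\mathcal A$, and for small moves the rescaled baselines stay in $\mathcal H$. For small $\eta'$, the barycenter of the original simplex lies in the new simplex. We obtain two finitely supported priors on $\mathcal H$ that give the same pattern law at $\theta$ and $\theta'$.

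Use these priors independently in all strata. The proof of Lemma 4 applies with one cell and one time change per stratum. The resulting $\bar\varphi$ has the same mean under both priors. After the time changes, the difference between the two prior means of $\varphi$ therefore tends to zero. This proves the inequality. For an estimator, take $\varphi$ to indicate that it is closer to $\theta'$ than to $\theta$. ∎

The reference curve $H^\circ$ and the radius $\eta$ are arbitrary. Theorem 3 therefore holds even near baselines with many events and well identified treatment effects.

### 3.3 Finite-Sample Validity And Efficiency

We use standard counting-process calculus [25]. Within a block, let $N_k$ count the observed failures of treated patients in subgroup $k$. At the true parameter, $M_k=N_k-\int R_k\,dH_k$ is a martingale. Put $S_k(t\mid x)=\exp\{-e^{\beta_k^{\mathrm T}x}H_k(t)\}$ and $S=\sum_k\pi_kS_k$.

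**Lemma 5.** *Assume C. In each block there are random variables $U_l^\circ$ with $|U_l^\circ|\le N$ and mean zero given the covariates, such that $U_l^\circ=U_l(\theta_0)$ whenever the block is regular.*

*Proof.* For the label and Cox scores, use their formulas in all blocks.

For (1), let $J_k(t)$ indicate that at least $\kappa$ treated patients of subgroup $k$ are at risk at time $t$. With $r=e^{\beta_k^{\mathrm T}x}$, define
$$S_k^\circ(t\mid x)=\prod_{v\le t}\Big(1-\frac{rJ_k(v)\Delta N_k(v)}{R_k(v)}\Big)\exp\Big\{-r\int_0^t(1-J_k)\,dH_k\Big\}.$$
This lies in $[0,1]$ and satisfies
$$dS_k^\circ=-rS_k^\circ(t-)\big(dH_k+J_k\,dM_k/R_k\big).\tag{5}$$
Taking expectations gives $ES_k^\circ=S_k$.

Define $U_l^\circ$ by (1), with $\sum_k\pi_kS_k^\circ$ in place of $\hat S$. The two agree in a regular block. Given the covariates, controls are independent of treated patients, so the mean can be computed with $S$ in place of the estimate. Given $C_i\wedge\tau=v$, the bracket in (1) then has mean
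$$\int_0^v2S\,(-dS)+S(v)^2-1=0.\qquad∎$$

Thus the bias of $U_l/N$ is at most the probability that the block is irregular. Under D this is exponentially small in $N$.

**Theorem 4 (Finite-Sample Validity).** *Assume C, and let $c$ be independent of the blocks used in (2) and (3). Then $P(\theta_0\in\mathcal C)\ge1-\alpha$ for all $m$, $N$ and $d$. The blocks may have different baselines, covariates and censoring distributions. In particular, Algorithm 1 has coverage at least $1-\alpha$ for every $n$.*

*Proof.* By Lemma 5, Hoeffding's inequality and a union bound, (2) fails at $\theta_0$ with probability at most $\varepsilon$.

Condition on $c$. The variables $\xi_j=c^{\mathrm T}\mathbf U_j^\circ$ are independent, centered and bounded by $B$. Put $v^2=\sum_jE\xi_j^2$. Inequality (3) holds at $\theta_0$ whenever
$$\Big|\sum\xi_j\Big|\le\zeta\Big[\Big(\sum\xi_j^2\Big)^{1/2}+B\varepsilon^{-1/2}\Big]+2B\varepsilon^{-3/2}.\tag{6}$$

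If $v<2B/\varepsilon$, Chebyshev's inequality shows that (6) fails with probability at most $\varepsilon$.

Otherwise use the Berry–Esseen bound $0.56\sum E|\xi_j|^3/v^3\le0.56B/v$ on the distance from the normal distribution function [26]. It gives $P(|\sum\xi_j|>\zeta v)\le\alpha-2\varepsilon$. Also $\operatorname{Var}\sum\xi_j^2\le B^2v^2$. So with probability at least $1-\varepsilon$ we have $v^2\le\sum\xi_j^2+Bv\varepsilon^{-1/2}$, which implies $v\le(\sum\xi_j^2)^{1/2}+B\varepsilon^{-1/2}$.

In both cases (6) fails with probability at most $\alpha-\varepsilon$. ∎

**Lemma 6.** *Assume C and D. There are uniformly bounded centered functions $\psi_l$ such that, uniformly in $l$:*

1. *$U_l^\circ=\sum_{i=1}^N\psi_l(O_i)+O_{L^2}(1)$;*
2. *the first two $\theta$-derivatives of $U_l$ are $O(N)$ on $\Theta$, and $-N^{-1}E\,\partial_\theta U_l(\theta_0)=E\psi_l\tilde\ell+O(N^{-1/2})$.*

*Moreover, every coordinate of $\tilde\ell$ lies in the closed linear span of the $\psi_l$.*

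*Proof.* Put $\bar R_k=ER_k$. By D, $\bar R_k$ is of order $N$ uniformly on $[0,1]$. So is $R_k$, outside an event of exponentially small probability. Also $\operatorname{Var}R_k=O(N)$.

For the label scores, statement 1 is exact. For a Cox score, replace the risk-set mean of $x$ by its population value in the martingale representation. The error has variance $O(1)$.

For (1), equation (5) gives
$$\frac{S_k^\circ(t\mid x)}{S_k(t\mid x)}-1=-r\int_0^t\frac{S_k^\circ(v-\mid x)}{S_k(v\mid x)}\frac{J_k}{R_k}\,dM_k.$$
By the martingale isometry, the right side has variance $O(N^{-1})$. Using this bound in the isometry once more,
$$S_k^\circ(t\mid x)-S_k(t\mid x)=-rS_k(t\mid x)\int_0^t\frac{dM_k}{\bar R_k}+O_{L^2}(N^{-1}),$$
uniformly in $(t,x)$. The same holds given the data of one control, since removing one patient changes $\bar R_k$ by $O(1)$.

Substitute this expansion in (1). The remainders sum to $O_{L^2}(1)$. The linear terms form $N^{-1}$ times a sum over pairs of a bounded kernel that is centered in its treated argument. Replacing this sum by its Hoeffding projection costs $O_{L^2}(1)$. This proves statement 1, with $\psi_l$ of the form
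$$(1-A)\int f(t,x)\,d\mathsf M+A\sum_kz_k\int f_k(t)\,d\mathsf M_k.\tag{7}$$
Here $\mathsf M$ is the martingale of one control, with its marginal hazard, and $\mathsf M_k$ is that of one patient of subgroup $k$. The $f_k$ are deterministic, and $f=1\{t\le\tau,x\in Q\}S(t\mid x)$.

For statement 2, write the factors of $\hat S$ as $1-\rho_i$. We have $\rho_i\le1/2$, and the first two derivatives of $\rho_i$ are $O(\rho_i)$. The derivatives of each product are thus at most a constant times $(1+\sum\rho_i)^2e^{-\sum\rho_i}$, which is bounded. The same holds for $S_k^\circ$. The bounds for the other scores are immediate.

Differentiate $EU_l^\circ=0$ along a submodel that varies $\theta$, or that multiplies each $h_k$ by $1+\epsilon f_k$ with $f_k$ bounded. If the submodel has score $\ell$, statement 1 gives
$$-E\,\partial U_l^\circ=N\,E\psi_l\ell+O(N^{1/2}).$$
In a baseline direction the left side is exponentially small, because $U_l^\circ$ involves $H$ only in irregular blocks. Hence $\psi_l$ is orthogonal to all baseline scores. The $\theta$ directions now give statement 2.

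Finally, let $\mathcal V$ be the space of square-integrable functions of the form (7) that are orthogonal to the baseline scores. Take an element of $\mathcal V$, and consider the baseline score in its direction $(f_k)$. That score has the same treated part, whose squared norm is comparable to $\sum_k\int f_k^2\,dH_k$. Its control part is a conditional expectation of the complete-data score, so its squared norm is at most a constant times the same sum.

Orthogonality and the Cauchy–Schwarz inequality therefore bound the norm of an element of $\mathcal V$ by a constant times the norm of its control part. The functions $1\{t\le\tau,x\in Q\}S$ span a dense set of integrands $f$. So the corresponding $\psi_l$ span a dense subspace of $\mathcal V$. Each coordinate of $\tilde\ell$ is an element of $\mathcal V$ plus a combination of the $\psi_l$ of the label and Cox scores. ∎

**Theorem 5 (Efficiency).** *Assume C, D and E. Put*
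$$\sigma_e^2=e^{\mathrm T}\tilde I^{-1}e,\qquad \bar\theta_e=e^{\mathrm T}\theta_0+\frac1n\sum_{i=1}^ne^{\mathrm T}\tilde I^{-1}\tilde\ell(O_i).$$
*The interval of Algorithm 1 has endpoints*
$$\bar\theta_e\pm\frac{z_{\alpha/2}\,\sigma_e}{\sqrt n}+o_P(n^{-1/2}),$$
*where $z_{\alpha/2}$ is the upper $\alpha/2$ normal quantile. It thus agrees to first order with the Wald interval of a semiparametrically efficient estimator.*

*Proof.* The notation $\tilde O_P$ ignores powers of $\log n$. With probability tending to one, all blocks are regular. Both $m^{-1/2}$ and $m_0^{-1/2}$ are $\tilde O(n^{-9/20})$.

*Localization.* For each $l$, the average $(mN)^{-1}\sum_jU_{jl}(\theta)$ converges in probability to a continuous function $\mu_l(\theta)$. By the derivative bounds, the convergence is uniform on $\Theta$.

Suppose that all $\mu_l(\theta)$ vanish. The label and Cox scores force $\pi_k$ and $\beta_{k2},\dots,\beta_{kp}$ to take their true values. Then $\theta$, with its population Breslow baselines, reproduces the law of the treated arm. If $S_\theta$ is the corresponding control survival function, the limit of (1) is
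$$E\Big[(1-A)1\{x\in Q\}\int_0^\tau P(C\ge t\mid x)\,(S\,dS_\theta-S_\theta\,dS)\Big].$$
This vanishes for all $(\tau,Q)$ only if $S_\theta=S$. By E, $\theta=\theta_0$.

By compactness, the solutions of (2) converge uniformly to $\theta_0$. By Lemma 6 and E, a fixed finite set of the vectors $E\psi_l\tilde\ell$ has full rank. Taylor expansion of the corresponding equations shows that all solutions of (2) satisfy
$$|\theta-\theta_0|=\tilde O_P(n^{-9/20}).\tag{8}$$
The same holds for $\tilde\theta$, which exists with probability at least $1-\varepsilon\to1$.

*The weights.* Put $\psi=(\psi_1,\dots,\psi_d)$, $\Omega=E\psi\psi^{\mathrm T}$, $D=E\psi\tilde\ell^{\mathrm T}$ and $W=(\Omega+d^{-1}\mathrm{Id})^{-1}$. For each fixed vector $v$, Lemma 6 gives
$$v^{\mathrm T}(\tilde I-D^{\mathrm T}WD)v=\min_w\big\{E(v^{\mathrm T}\tilde\ell-w^{\mathrm T}\psi)^2+|w|^2/d\big\}\to0.$$
For $c_*=WD(D^{\mathrm T}WD)^{-1}e$ we have $c_*^{\mathrm T}D=e^{\mathrm T}$. Therefore
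$$E\big(c_*^{\mathrm T}\psi-e^{\mathrm T}\tilde I^{-1}\tilde\ell\big)^2=c_*^{\mathrm T}\Omega c_*-\sigma_e^2\le e^{\mathrm T}(D^{\mathrm T}WD)^{-1}e-\sigma_e^2\to0.\tag{9}$$

By Lemma 6 and (8), $\hat\Omega-\Omega$ and $\hat D-D$ are $\tilde O_P(n^{-1/20})$. Since $\|W\|$ and $\|\hat W\|$ are at most $d$, it follows that $c-c_*=\tilde O_P(n^{-1/20})$ and $\|c\|_1=\tilde O_P(1)$.

*The interval.* The matrix $\hat D$ and its analogue from the main blocks at $\theta_0$ are both within $\tilde O_P(n^{-9/20})$ of $-N^{-1}E\,\partial_\theta\mathbf U_1(\theta_0)$. Also $c^{\mathrm T}\hat D=e^{\mathrm T}$. The remainders in Lemma 6(1) are independent and centered across blocks, so they sum to $\tilde O_P(\sqrt m)=o_P(\sqrt n)$.

Combine these facts with (8), (9) and the independence of $c$ from the main blocks. Uniformly over the solutions of (2),
$$\frac1{mN}\sum_jc^{\mathrm T}\mathbf U_j(\theta)=\bar\theta_e-e^{\mathrm T}\theta+o_P(n^{-1/2}),\qquad\frac1{mN}\sum_j(c^{\mathrm T}\mathbf U_j(\theta))^2=\sigma_e^2+o_P(1).$$
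The last term in (3) is $\tilde O_P(n^{1/10})$, while $\zeta\to z_{\alpha/2}$ and $mN/n\to1$. Hence (3) reads
$$|e^{\mathrm T}\theta-\bar\theta_e|\le z_{\alpha/2}\sigma_e/\sqrt n+o_P(n^{-1/2}).$$

At the points $\theta_0+te$ with $t=O_P(n^{-1/2})$, the left side of (2) is $\tilde O_P(\sqrt n)$, and its right side exceeds $N\sqrt m$. These points satisfy (2) with probability tending to one, so both endpoints are attained up to $o_P(n^{-1/2})$. ∎

## 4 Conclusion and Discussion

### 4.1 Conclusion

For a fixed design and almost all coefficients, no bounded statistic can play the role of the partial likelihood score for the treatment effects in a mixture of Cox models with separate baselines. In the basic two-subgroup trial, exact tests survive only at an explicit arithmetic set of hazard ratios.

The baselines can, however, be removed up to an error that the data themselves bound. This gives false-positive control for the responder and non-responder effects at every sample size. In identified, regular trials it costs no first-order efficiency.

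### 4.2 Discussion

Theorems 1 to 3 condition on the covariates, as the partial likelihood does, and Theorem 1 concerns bounded statistics. Theorem 3 does not give the size of $\eta'$. It remains open how slowly the stratum size may grow while still allowing root-$n$ estimation.

The constants and tuning in Algorithm 1 were chosen to keep the proofs short. The intervals may be very wide at the size of a typical trial, and we report no simulations or data analyses. All guarantees assume proportional hazards within subgroups and correctly observed labels in the experimental arm.

## References

[1] P. Chen, S. Hu and H. Zhou. A Dual Cox model theory and its applications in oncology. arXiv:2308.04158, 2023.

[2] C. E. Frangakis and D. B. Rubin. Principal stratification in causal inference. *Biometrics*, 58:21–29, 2002.

[3] O. Rosen and M. Tanner. Mixtures of proportional hazards regression models. *Statistics in Medicine*, 18:1119–1131, 1999.

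[4] K. H. Eng and B. M. Hanlon. Discrete mixture modeling to address genetic heterogeneity in time-to-event regression. *Bioinformatics*, 30:1690–1697, 2014.

[5] N. You, S. He, X. Wang, J. Zhu and H. Zhang. Subtype classification and heterogeneous prognosis model construction in precision medicine. *Biometrics*, 74:814–822, 2018.

[6] K. Y. Wong, D. Zeng and D. Y. Lin. Semiparametric latent-class models for multivariate longitudinal and survival data. *Annals of Statistics*, 50:487–510, 2022.

[7] C. Nagpal, S. Yadlowsky, N. Rostamzadeh and K. Heller. Deep Cox mixtures for survival regression. *Machine Learning for Healthcare*, 2021. arXiv:2101.06536.

[8] D. R. Cox. Partial likelihood. *Biometrika*, 62:269–276, 1975.

[9] J. D. Holt and R. L. Prentice. Survival analyses in twin studies and matched pair experiments. *Biometrika*, 61:17–30, 1974.

[10] Yu. V. Linnik. *Statistical Problems with Nuisance Parameters*. American Mathematical Society, 1968.

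[11] G. Chamberlain. Binary response models for panel data: identification and information. *Econometrica*, 78:159–168, 2010.

[12] S. Bonhomme. Functional differencing. *Econometrica*, 80:1337–1385, 2012.

[13] G. Dhaene and M. Weidner. Approximate functional differencing. *SERIEs*, 14, 2023.

[14] K.-T. Chen. Integration of paths, geometric invariants and a generalized Baker–Hausdorff formula. *Annals of Mathematics*, 65:163–178, 1957.

[15] H. Yamabe. On an arcwise connected subgroup of a Lie group. *Osaka Mathematical Journal*, 2:13–14, 1950.

[16] L. Corwin and F. P. Greenleaf. *Representations of Nilpotent Lie Groups and Their Applications, Part I*. Cambridge University Press, 1990.

[17] R. L. Graham, B. L. Rothschild and J. H. Spencer. *Ramsey Theory*, second edition. Wiley, 1990.

[18] W. Ambrose and I. M. Singer. A theorem on holonomy. *Transactions of the American Mathematical Society*, 75:428–443, 1953.

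[19] S. Moran, M. Snir and U. Manber. Applications of Ramsey's theorem to decision tree complexity. *Journal of the ACM*, 32:938–949, 1985.

[20] R. Peto and J. Peto. Asymptotically efficient rank invariant test procedures. *Journal of the Royal Statistical Society A*, 135:185–207, 1972.

[21] J. P. Romano and M. Wolf. Finite sample nonparametric inference and large sample efficiency. *Annals of Statistics*, 28:756–778, 2000.

[22] R. L. Berger and D. D. Boos. P values maximized over a confidence set for the nuisance parameter. *Journal of the American Statistical Association*, 89:1012–1016, 1994.

[23] G. Chamberlain. Asymptotic efficiency in estimation with conditional moment restrictions. *Journal of Econometrics*, 34:305–334, 1987.

[24] P. J. Bickel, C. A. J. Klaassen, Y. Ritov and J. A. Wellner. *Efficient and Adaptive Estimation for Semiparametric Models*. Johns Hopkins University Press, 1993.

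[25] P. K. Andersen, Ø. Borgan, R. D. Gill and N. Keiding. *Statistical Models Based on Counting Processes*. Springer, 1993.

[26] I. G. Shevtsova. An improvement of convergence rate estimates in the Lyapunov theorem. *Doklady Mathematics*, 82:862–864, 2010.
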